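\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^\top}
\newcommand{\dfz}{\triangleq}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\title{Learning Graph Influence from Differences of Divergences:\\ Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In social learning over a weak graph, the opinion of a receiving agent is dictated by the sending sub-networks. Matta, Bordignon, Santos, and Sayed asked when the influence of each sub-network can be recovered from that agent's beliefs, and answered with two rank theorems. The matrix of the recovery problem has rank two under a structured Gaussian model. It has full column rank almost surely when the divergences have a joint density and there are at least as many hypotheses as sending sub-networks. This work proves both theorems, at full strength, in a few lines each. The proofs rest on one observation: the row space of the matrix depends neither on the agent nor on the hypothesis that the agent selects. They use no distance-matrix theory, determinants, or changes of variables.
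\end{abstract}

\section{Introduction and Related Work}

Social learning describes agents that choose among hypotheses by mixing private evidence with the beliefs of their neighbors~\cite{book}. Over a \emph{weak graph}, information flows from sending sub-networks to receiving sub-networks and never returns. The senders then control the limiting opinions of the receivers~\cite{Ying,Salami,collapse}.

Matta, Bordignon, Santos, and Sayed~\cite{source} posed the inverse problem of recovering the aggregate influence of each sending sub-network from the beliefs of one receiver. They reduced it to a linear system with a matrix $C_k$, and stated two main results: a negative one for structured Gaussian models and a positive one for models with diversity. The proofs are omitted in~\cite{source}. The closest earlier work is the long version~\cite{long}, where these results are Theorems~2 and~3. It contains the only earlier proofs that we know of.

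Two features make $C_k$ look difficult. It is defined through a product of the divergence matrix with a singular matrix, and that singular matrix depends on the hypothesis selected by agent $k$, which itself depends on the divergences. According to~\cite{source}, the Gaussian proof draws heavily on the theory of Euclidean distance matrices~\cite{EDM}. The diversity proof in~\cite{long}, as we recall it, treats each possible selected hypothesis and then studies minors of the resulting random matrix. We have not rechecked this description against the appendices of~\cite{long}, and nothing below depends on it.

Both difficulties disappear when we pass to the \emph{row space} of $C_k$, which is spanned by the all-ones vector and the differences between rows of the divergence matrix. The Gaussian theorem then follows by expanding a square. The diversity theorem follows because a proper affine subspace has zero volume, and this one fact gives both the rank and the uniqueness of the selected hypothesis. We do not even need the usual tool for generic-rank statements, namely that a nonzero polynomial vanishes only on a null set.

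The ingredients are classical. Subtracting squared distances to cancel a quadratic term is familiar from trilateration and multidimensional scaling~\cite{YH,EDM}. Proving linear independence of random vectors one vector at a time is also standard; see Eaton and Perlman~\cite{EP} and, for the use of Fubini's theorem, Malley~\cite{Malley}. The model and the results are due to~\cite{source,long}, apart from small extensions noted below. Our contribution is the short route to them.

\section{Background and Problem Setting}

We use the model of~\cite{source}. There are $N$ agents and a set of hypotheses $\Theta=\{1,\ldots,H\}$. Agent $k$ observes data $\bm{\xi}_{k,i}\sim f_k$, independent over time $i$, and holds likelihoods $L_k(\xi|\theta)$. Random quantities are written in bold. All Kullback--Leibler (KL) divergences $D[f_k\|L_k(\theta)]$ are finite. Starting from positive beliefs, the agents iterate
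\begin{equation}
\bm{\psi}_{k,i}(\theta)\propto\bm{\mu}_{k,i-1}(\theta)L_k(\bm{\xi}_{k,i}|\theta),
\qquad
\bm{\mu}_{k,i}(\theta)\propto\prod_{\ell=1}^N\bm{\psi}_{\ell,i}(\theta)^{a_{\ell k}},
\end{equation}
where $A=[a_{\ell k}]$ is a fixed nonnegative matrix whose columns sum to one.

The graph has $S$ sending sub-networks $\mathcal{N}_1,\ldots,\mathcal{N}_S$, with union $\mathcal{S}$. Each is strongly connected, has a self-loop, and receives nothing from outside. The other agents form the receiving set $\mathcal{R}$, and each of them can be reached from $\mathcal{S}$. Under these conditions $A^i$ converges, and every column of the limit $[\omega_{\ell k}]$ is a probability vector supported on $\mathcal{S}$~\cite{Ying}. The average divergence at agent $k$ is
\begin{equation}
\mathscr{D}_k(\theta)\dfz\sum_{\ell\in\mathcal{S}}\omega_{\ell k}\,D[f_\ell\|L_\ell(\theta)].
\end{equation}

\begin{assumption}[Unique Minimizer]\label{as:unique}
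For every agent $k$, the minimum of $\mathscr{D}_k$ over $\Theta$ is attained at a single point $\theta_k^\star$.
\end{assumption}

Under this assumption, for $k\in\mathcal{R}$ and $\theta\in\Theta$, one has almost surely (see~\cite{collapse} and~\cite[Theorem~1]{long})
\begin{equation}\label{eq:rates}
y_k(\theta)\dfz\lim_{i\to\infty}\frac{\log\bm{\mu}_{k,i}(\theta)}{i}
=\mathscr{D}_k(\theta_k^\star)-\mathscr{D}_k(\theta).
\end{equation}
This limit explains where the linear system of the next section comes from. It is not used in proving the two theorems.

\section{Topology Learning}

The following assumption from~\cite{source} is in force from now on.

\begin{assumption}[Homogeneity]
All agents of $\mathcal{N}_s$ share one distribution $f^{(s)}$ and one family of likelihoods $L^{(s)}(\theta)$.
\end{assumption}

Define the aggregate weights and the $H\times S$ divergence matrix $D=[d_{\theta s}]$ by
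\begin{equation}
x_{sk}\dfz\sum_{\ell\in\mathcal{N}_s}\omega_{\ell k},
\qquad
d_{\theta s}\dfz D[f^{(s)}\|L^{(s)}(\theta)].
\end{equation}
Write $x_k=[x_{1k},\ldots,x_{Sk}]\T$, let $d_\theta=[d_{\theta1},\ldots,d_{\theta S}]\T$ be row $\theta$ of $D$, and let $\one\in\mathbb{R}^S$ be the all-ones vector. Then
\begin{equation}\label{eq:avg}
\one\T x_k=1,\qquad \mathscr{D}_k(\theta)=d_\theta\T x_k.
\end{equation}
Topology learning asks for $x_k$, given $D$ and the rates~\eqref{eq:rates}. By~\eqref{eq:avg}, the vector $x=x_k$ satisfies
\begin{equation}\label{eq:system}
C_k\,x=\begin{bmatrix}y_k(1)\\ \vdots\\ y_k(H)\\ 1\end{bmatrix},
\qquad
C_k\dfz\begin{bmatrix}(d_{\theta_k^\star}-d_1)\T\\ \vdots\\ (d_{\theta_k^\star}-d_H)\T\\ \one\T\end{bmatrix}.
\end{equation}
This is the matrix $C_k$ of~\cite{source}, written out row by row.

We now identify its row space. Introduce the nested subspaces of $\mathbb{R}^S$
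\begin{equation}
V_1\dfz\spn\{\one\},\qquad
V_\theta\dfz\spn\{\one,\ d_2-d_1,\ \ldots,\ d_\theta-d_1\},\quad 2\le\theta\le H.
\end{equation}
The space $V_\theta$ depends only on the first $\theta$ rows of $D$, and $\dim V_\theta\le\theta$. Whatever the value of $\theta_k^\star$,
\begin{equation}\label{eq:key}
\boxed{\ \text{the row space of $C_k$ is $V_H$.}\ }
\end{equation}
Indeed, both spaces contain $\one$, and the two inclusions follow from
\[
d_{\theta_k^\star}-d_\theta=(d_{\theta_k^\star}-d_1)-(d_\theta-d_1),
\qquad
d_\theta-d_1=(d_{\theta_k^\star}-d_1)-(d_{\theta_k^\star}-d_\theta).
\]

The next statement, Lemma~1 of~\cite{source}, explains why the rank matters. The theorems do not rely on it, but we include the standard argument for completeness.

\begin{lemma}[Rank Criterion]\label{lem:rank}
Let Assumption~\ref{as:unique} hold, and let $k\in\mathcal{R}$ have $x_k>0$ entrywise. Then $x_k$ is the only positive solution of~\eqref{eq:system} exactly when $\rank(C_k)=S$. This requires $H\ge S$.
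\end{lemma}

\begin{proof}
If the rank is $S$, then $C_k$ is injective. Otherwise $C_kz=0$ for some $z\ne0$, and $x_k+\varepsilon z$ is another positive solution for small $\varepsilon>0$. Finally, $\rank(C_k)=\dim V_H\le H$.
\end{proof}

\subsection{Structured Gaussian Models}

In this model, all agents take $L(\theta)$ to be Gaussian with mean $\mathsf{m}_\theta$ and variance one, where $\mathsf{m}_1,\ldots,\mathsf{m}_H$ are distinct. Each $f^{(s)}$ is Gaussian with mean $\nu_s$ and variance one, where $\nu_1,\ldots,\nu_S$ are distinct elements of $\{\mathsf{m}_1,\ldots,\mathsf{m}_H\}$. Hence $d_{\theta s}=\frac12(\mathsf{m}_\theta-\nu_s)^2$.

\begin{theorem}[Rank under Structured Gaussian Models; {\cite[Theorem~1]{source}}]\label{th:gauss}
Consider the structured Gaussian model with $H\ge S\ge2$, and let Assumption~\ref{as:unique} hold. Then $\rank(C_k)=2$ for every $k\in\mathcal{R}$.
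\end{theorem}

\begin{proof}
Put $\nu=[\nu_1,\ldots,\nu_S]\T$. Expanding the squares gives
\begin{equation}\label{eq:square}
d_\theta-d_1=\tfrac12(\mathsf{m}_\theta^2-\mathsf{m}_1^2)\,\one-(\mathsf{m}_\theta-\mathsf{m}_1)\,\nu.
\end{equation}
Since $\mathsf{m}_2\ne\mathsf{m}_1$, it follows that $V_H=\spn\{\one,\nu\}$. Since $\nu_1\ne\nu_2$, this space has dimension two. Now apply~\eqref{eq:key}.
\end{proof}

The proof also shows what the rates reveal. Apart from the normalization, system~\eqref{eq:system} fixes exactly one number, the weighted mean $\nu\T x_k$. That number determines positive weights when $S=2$, but not when $S>2$.

The argument needs only that the $\mathsf{m}_\theta$ are not all equal and that the $\nu_s$ are not all equal. The condition $H\ge S$ can be dropped, and the true means need not be among the likelihood means.

\subsection{Diversity Models}

Here the graph stays fixed and the divergence matrix is random. Its entries may be dependent. The case $H\ge S$ of the following statement is Theorem~2 of~\cite{source}.

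\begin{theorem}[Rank under Models with Diversity]\label{th:div}
Suppose that the law of $\bm{D}$ is absolutely continuous with respect to Lebesgue measure on $\mathbb{R}_+^{H\times S}$. Then, with probability one, Assumption~\ref{as:unique} holds and $\rank(\bm{C}_k)=\min\{H,S\}$ for every $k\in\mathcal{R}$. In particular, if $H\ge S$, all these matrices almost surely have full column rank.
\end{theorem}

\begin{proof}
Let $n=\min\{H,S\}$. Consider the following finitely many conditions on a matrix $D$:
\begin{align}
d_\theta&\in d_{\theta'}+x_k^{\perp} &&(\theta\ne\theta',\ 1\le k\le N),\label{eq:tie}\\
d_\theta&\in d_1+V_{\theta-1} &&(2\le\theta\le n).\label{eq:stall}
\end{align}
Each confines the row $d_\theta$ to an affine subspace of $\mathbb{R}^S$ determined by the other rows. This subspace is proper, because $x_k\ne0$ and $\dim V_{\theta-1}\le\theta-1<S$, so it has Lebesgue measure zero. By Fubini's theorem, integrating over $d_\theta$ first, each condition defines a null set of matrices.\footnote{These sets are Borel. The set~\eqref{eq:tie} is closed. The set~\eqref{eq:stall} is $\{\dim V_\theta=\dim V_{\theta-1}\}$, and matrix rank is lower semicontinuous.} Thus, almost surely, $\bm{D}$ satisfies none of them.

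Take any $D$ that satisfies none of them. Since~\eqref{eq:tie} fails, the values $\mathscr{D}_k(\theta)=d_\theta\T x_k$, $\theta\in\Theta$, are distinct for each $k$, so Assumption~\ref{as:unique} holds. Since~\eqref{eq:stall} fails, $V_1\subsetneq V_2\subsetneq\cdots\subsetneq V_n$. Hence $n\le\dim V_H\le\min\{H,S\}=n$, and~\eqref{eq:key} gives $\rank(C_k)=n$.
\end{proof}

By~\eqref{eq:key}, the rank is a property of $D$ alone. A divergence matrix that gives full column rank for one agent does so for every agent of every weak graph with $S$ sending sub-networks. The graph enters only through the ties~\eqref{eq:tie}.

\section{Illustrative Example}

Take $H=S=3$, $\mathsf{m}_\theta=\theta$, and $\nu_s=s$. This is the example of~\cite{source} before its likelihoods are perturbed. We have
\[
D=\frac12\begin{bmatrix}0&1&4\\1&0&1\\4&1&0\end{bmatrix},
\qquad
d_3-d_1=2(d_2-d_1)+\one.
\]
Thus $d_3$ lies in the plane $d_1+V_2$, and the rank is two. The weight vectors $[\frac13,\frac13,\frac13]\T$ and $[\frac14,\frac12,\frac14]\T$ both have weighted mean $2$, and both produce the rates $[-\frac12,0,-\frac12]\T$.

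Now change only the mean of $L^{(3)}(3)$, from $3$ to $3+u$ with $u\ne0$. The entry $d_{33}$ becomes $u^2/2$. Since $V_2$ is the plane orthogonal to $[1,-2,1]\T$, the row $d_3$ leaves $d_1+V_2$, and the rank becomes three. Under Assumption~\ref{as:unique}, system~\eqref{eq:system} yields, for instance,
\[
x_{3k}=\frac{2}{u^2}\bigl(2y_k(2)-y_k(1)-y_k(3)-1\bigr).
\]
In~\cite{source}, all nine likelihood means receive independent uniform perturbations $\bm{u}_{\theta s}$. The divergences $\frac12(\theta+\bm{u}_{\theta s}-s)^2$ are then independent and each has a density, so Theorem~\ref{th:div} applies.

\section{Conclusion}

This work derived the two topology learning theorems of~\cite{source} from one description of the row space of $C_k$. The normalization of the weights supplies one direction, and each hypothesis after the first supplies at most one more, which explains the condition $H\ge S$. Under the structured Gaussian model, all these directions lie in the plane spanned by $\one$ and the vector of true means. Under diversity, each hypothesis almost surely supplies a new direction until $\mathbb{R}^S$ is filled.

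\end{document}
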